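\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Sharp Poisson Criterion for\\ Large Scale Partial Correlation Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error control in partial correlation screening rests on a Poisson approximation to the number of discoveries. For the PARSEC method of Neo, Radchenko and Rajaratnam, with fixed sample size $n$ and a growing number $p$ of features, this approximation is known only at levels that produce $O(p)$ discoveries, and under several further conditions. We replace these conditions by a single one. Let $\eta_p$ be the null expected number of discoveries and $\delta_p$ the root mean square entry of the population correlation matrix. Assume that $\delta_p\to0$ and that the eigenvalues of this matrix stay away from zero. For every $n\ge3$, the count is approximately Poisson with rate $\eta_p$ whenever $\sqrt{\eta_p}\,\delta_p^2\to0$. For $n\ge4$ and levels bounded away from zero, this condition is also necessary for the counts above and below the diagonal to be approximately Poisson, whatever rates are used. In the null model the range becomes $\eta_p=o(p^2)$. At a fixed level we find the null limit law, which is not Gaussian.
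\end{abstract}

\section{Introduction}

When many features are measured on a few samples, some estimated partial correlations are large by chance. Calibrating a screening procedure therefore requires the distribution of the number of estimates above a given level. A user who tolerates $k$ false discoveries needs this distribution at a level where the count is near $k$, and $k$ may far exceed the number of features.

Hero and Rajaratnam \cite{HR11,HR12} obtained Poisson limits for marginal correlations and for Moore--Penrose partial correlations when $n$ is fixed and $p\to\infty$. Wei, Rajaratnam and Hero \cite{WRH} gave compound Poisson approximations for the same graphs, under sparsity conditions and with bounded expected counts. Firouzi, Hero and Rajaratnam \cite{FHR} screened the coefficients of a single regression. The work closest to ours is that of Neo, Radchenko and Rajaratnam \cite{NRR}, whose PARSEC method regresses each feature on all the others. Their main theorem allows the expected count to diverge, but it requires $\eta_p\le p/2$. In the null model their best range is $\eta_p=o(p^{1-4/(n-6)})$, and a nontrivial limit needs $n>10$.

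Much more is known about close pairs among independent points, for which Poisson and normal limits are classical \cite{SB,JJ,CFJ}. These results do not apply directly, since the features may be dependent and every PARSEC estimate involves the whole data set. In \cite{NRR} the second difficulty is handled by showing that each estimate is close to a marginal correlation. That comparison is the source of the restriction on $n$.

In this paper we determine when the Poisson approximation holds. We freeze the matrix that all the estimates share, analyze the count for each frozen value, and then substitute the random matrix back. We find that dependence perturbs the count by a random amount of order $\eta_p\delta_p^2$, to be compared with the Poisson standard deviation $\sqrt{\eta_p}$.

Several ingredients come from earlier work. The substitution step is related to conditioning through local limit theorems \cite{Holst}. The differential equation for the characteristic function follows the method of Stein and Tikhomirov \cite{Tikh}. Efron \cite{Efron} identified the role of the root mean square correlation for counts of correlated $z$-values. Weighted chi-square limits on spheres go back at least to Gin\'e \cite{Gine}, and de Wet and Randles \cite{dWR} showed how estimated parameters can alter limits of this type.

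Section~\ref{sec:method} recalls the method. Section~\ref{sec:theory} states the results and applies them to error control. The proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

An $n\times p$ data matrix $\mathbb X$ is \emph{vector-elliptical} if it has a density of the form
\[
\det(\Sigma)^{-n/2}\,g\big(\tr[(\mathbb X-\mathbf 1\boldsymbol\mu^\top)\Sigma^{-1}(\mathbb X-\mathbf 1\boldsymbol\mu^\top)^\top]\big).
\]
Let $\Psi$ be the correlation matrix associated with $\Sigma$, and put $d=n-1$. Center the $j$th column of $\mathbb X$, scale it to unit length, and express it in a fixed orthonormal basis of $\mathbf 1^\perp$. The result is the \emph{U-score} $U_j$, a point of the unit sphere $\mathbb S\subset\mathbb R^d$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms.

\subsection{The PARSEC method}

Let $S=\sum_iU_iU_i^\top$ and $S_j=S-U_jU_j^\top$. The estimates introduced in \cite{NRR} are the rescaled regression coefficients
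\[
H_{jk}=\frac{U_j^\top S_j^{-1}U_k}{|S_j^{-1}U_k|},\qquad j\ne k .
\]
The matrix $H$ is not symmetric. At a screening level $\rho\in(0,1)$ its two triangles give the counts
\[
N_\rho=\sum_{j<k}\mathbf 1\{|H_{jk}|>\rho\},\qquad \bar N_\rho=\sum_{j>k}\mathbf 1\{|H_{jk}|>\rho\}.
\]
The first is the number of PARSEC discoveries. The second is the number obtained when the features are listed in reverse order.

\section{Theoretical properties of the number of discoveries}\label{sec:theory}

\subsection{Preliminaries}

Throughout, $n\ge3$ is fixed and $p\to\infty$. The spherical cap probability is
\[
P_0=P_0(\rho_p,n)=a_n\int_{\rho_p}^1(1-u^2)^{(n-4)/2}\,du,\qquad a_n=\frac{2\Gamma((n-1)/2)}{\sqrt\pi\,\Gamma((n-2)/2)} .
\]
We set
\[
\eta_p=\binom p2P_0,\qquad \delta_p^2=\frac{\tr(\Psi^2)}{p^2},\qquad
\mathcal D(N,\nu)=\sup_{k\ge0}\big|P(N>k)-P(\mathrm{Po}(\nu)>k)\big| ,
\]
where $\mathrm{Po}(\nu)$ is a Poisson variable with rate $\nu$. Note that $\delta_p\ge p^{-1/2}$. We use two assumptions.
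\begin{itemize}
\item[A1.] $\mathbb X$ is vector-elliptical, and $\lambda_{\min}(\Psi)\ge\lambda_0$ for a constant $\lambda_0>0$.
\item[A2.] $\delta_p\to0$.
\end{itemize}
Under A1, the bound $S-ES=O_P(s_p)$ holds if and only if $p\delta_p=O(s_p)$; see Appendix~\ref{sec:cond}. Hence our A2 is equivalent to assumption A2 of \cite{NRR}, and our $\delta_p$ is, up to constants, the smallest admissible choice of their $\delta_p=(s_p+1)/p$. The eigenvalue bound takes the place of their bounded density assumption and is discussed in Remark~\ref{rem:A1}.

\subsection{Theoretical Results}

\paragraph{Result 1.} The first theorem gives the mean and the distribution of the count, with no sparsity assumption.

\begin{theorem}\label{thm:suff}
If A1 holds, then uniformly in $\rho_p\in(0,1)$,
\[
E[N_{\rho_p}]=\eta_p\,[1+O(\delta_p^2)].
\]
If A2 also holds and
\begin{equation}\label{eq:crit}
\sqrt{\eta_p}\;\delta_p^2\to0,
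\end{equation}
then $\mathcal D(N_{\rho_p},\eta_p)\to0$.
\end{theorem}

\begin{remark}
Theorem~1 of \cite{NRR} uses a rate $\eta_pJ$, where $J$ is an integral of unknown joint densities. It requires $(p-1)P_0\le1$, $\delta_p=o(1-\rho_p)$ and
\[
\eta_p\Big[\eta_p(l_p/p)^2+\|\Delta_{p,l_p}\|_1+\Big(\sqrt{1-\rho_p}+\frac{\delta_p}{1-\rho_p}\Big)(1+\eta_pJ)^{-1/2}\Big]\to0
\]
for some $l_p$, where $\|\Delta_{p,l_p}\|_1$ is a weak dependency coefficient. Since $J$ is bounded in that setting, these conditions imply $\sqrt{\eta_p}\,\delta_p\to0$, and hence \eqref{eq:crit}. Condition \eqref{eq:crit} has $\delta_p^2$ in place of $\delta_p/(1-\rho_p)$ and drops all the other terms. The rate is now explicit.
\end{remark}

\begin{remark}\label{rem:A1}
Some nondegeneracy assumption is needed. Suppose that $n>6$, $\eta_p=1$, and $\Psi_{12}=1-1/p$ is the only nonzero correlation. Then $1-|H_{12}|=O_P(1/p)=o_P(1-\rho_p)$, so $P(N_{\rho_p}=0)\to0$. In \cite{NRR} the density of $\mathbb X$ is assumed bounded uniformly in $p$, a condition that depends on the units of measurement. If it is imposed on the scale-free factor $\det(\Psi)^{-n/2}$, it implies our eigenvalue bound, because $\det\Psi\le e\,\lambda_{\min}(\Psi)$. If it is read as a bound on low-order marginal densities only, it admits some matrices with $\lambda_{\min}(\Psi)\to0$, and we do not cover those.
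\end{remark}

\paragraph{Result 2.} Condition \eqref{eq:crit} is necessary for each individual sequence of correlation matrices, even if the Poisson rates may be chosen with knowledge of $\Psi$.

\begin{theorem}\label{thm:nec}
Suppose that $n\ge4$, that A1 and A2 hold, and that $\liminf\rho_p>0$. Then there are deterministic rates $\nu_p,\bar\nu_p$ with
\[
\mathcal D(N_{\rho_p},\nu_p)\to0\quad\text{and}\quad\mathcal D(\bar N_{\rho_p},\bar\nu_p)\to0
\]
if and only if \eqref{eq:crit} holds.
\end{theorem}

\begin{remark}
If $\Psi$ is unchanged by reversing the features, the two counts have the same law and Theorem~\ref{thm:nec} concerns $N_{\rho_p}$ alone. This covers stationary models. For example, consider a stationary model that satisfies A1 and has $|\Psi_{jk}|\asymp|j-k|^{-a}$ with $0<a<1/2$. Then $\delta_p^2\asymp p^{-2a}$, and a Poisson approximation holds exactly when $\eta_p=o(p^{4a})$.
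\end{remark}

\paragraph{Result 3.} Call $\Sigma$ block-sparse of degree $q_p$ if all its nonzero off-diagonal entries lie in one $q_p\times q_p$ principal submatrix. In that case $\tr(\Psi^2)\le p+q_p^2$, and in general $\tr(\Psi^2)\le p\lambda_{\max}(\Psi)$. Theorem~\ref{thm:suff} therefore gives the following.

\begin{corollary}\label{cor}
Suppose that A1 holds and $\rho_p\to1$. Then $\mathcal D(N_{\rho_p},\eta_p)\to0$ in each of these cases:
\begin{itemize}
\item[(a)] $\lambda_{\max}(\Psi)$ is bounded, as it is when $\Sigma$ is diagonal;
\item[(b)] $\Sigma$ is block-sparse of degree $q_p=o(p)$ and $\eta_p=o((p/q_p)^4)$.
\end{itemize}
\end{corollary}

Part (a) covers all $\eta_p=o(p^2)$ and all $n\ge3$. For comparison with (b), Theorem~2 of \cite{NRR} requires $\eta_p=o(p/q_p)$, among other conditions.

\paragraph{Result 4.} In the null model it remains to treat levels that do not tend to one. Let $m_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$ on $\mathbb S$. Let $Q_\ell$ be the corresponding Gegenbauer polynomial, with $Q_\ell(1)=1$. For even $\ell$ put
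\[
\gamma_\ell=a_n\int_\rho^1Q_\ell(u)(1-u^2)^{(n-4)/2}\,du,\qquad\text{and let}\quad\beta=\frac{2d}{d+2}.
\]
In particular, $m_2=(d-1)(d+2)/2$, $Q_2(u)=(du^2-1)/(d-1)$, and
\begin{equation}\label{eq:gamma2}
\gamma_2=a_n\,\rho\,(1-\rho^2)^{(d-1)/2}/(d-1).
\end{equation}

\begin{theorem}\label{thm:fixed}
Suppose that A1 holds, $\Sigma$ is diagonal and $\rho_p\to\rho\in(0,1)$. Then $(N_{\rho_p}-\eta_p)/p$ converges in distribution to
\[
\mathcal L_\rho=\frac{\gamma_2}2\Big[(1-\beta)(|Z_2|^2-m_2)-\frac\beta{\sqrt3}Z_2^\top Z_2'\Big]+\sum_{\ell=4,6,\dots}\frac{\gamma_\ell}2\,(|Z_\ell|^2-m_\ell),
\]
where $Z_\ell\in\mathbb R^{m_\ell}$ and $Z_2'\in\mathbb R^{m_2}$ are independent standard Gaussian vectors. The law of $\mathcal L_\rho$ is continuous and not normal, and $\liminf_p\inf_\nu\mathcal D(N_{\rho_p},\nu)>0$.
\end{theorem}

\begin{remark}
Consequently, for diagonal $\Sigma$, any $n\ge3$ and levels bounded away from zero, the Poisson approximation holds if and only if $\rho_p\to1$. At a fixed level it predicts the limiting variance $P_0/2$, whereas
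\[
\operatorname{Var}\mathcal L_\rho=\tfrac12\big[P_0(1-P_0)+m_2\gamma_2^2\,\beta\,(7\beta/6-2)\big].
\]
\end{remark}

\subsection{Ultra high-dimensional inference}

\paragraph{$k$-FWER:} Fix $\alpha\in(0,1)$ and choose $\rho_p$ so that $P(\mathrm{Po}(\eta_p)>k_p)=\alpha$, as proposed in \cite{NRR}. Then $\eta_p\asymp k_p+1$. Under A1, Theorem~\ref{thm:suff} gives $P(N_{\rho_p}>k_p)\to\alpha$ whenever $(k_p+1)\delta_p^4\to0$. The number of false discoveries is at most $N_{\rho_p}$, so the $k$-familywise error rate is asymptotically at most $\alpha$, whether or not $\Sigma$ is diagonal. If $\lambda_{\max}(\Psi)$ is bounded, every $k_p=o(p^2)$ is allowed.

\paragraph{A fixed fraction of all pairs:} The simulations of \cite{NRR} take $k_p$ to be $1\%$ or $5\%$ of $\binom p2$, which is outside the Poisson range. Suppose that $k_p/\binom p2\to P_0(\rho,n)$ with $\rho\in(0,1)$, and let $z_\alpha$ be an upper $\alpha$-quantile of $\mathcal L_\rho$. Choose $\rho_p$ so that $\eta_p=k_p-pz_\alpha$. For diagonal $\Sigma$, Theorem~\ref{thm:fixed} then gives $P(N_{\rho_p}>k_p)\to\alpha$.

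\section{Conclusion}

The validity of the Poisson calibration for PARSEC is governed by the single quantity $\sqrt{\eta_p}\,\delta_p^2$. In the null model the calibration is valid until a positive fraction of all pairs passes the screen, and Theorem~\ref{thm:fixed} gives the correction beyond that point. We have not obtained rates of convergence. Nearly singular correlation matrices and growing sample sizes also remain to be treated.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

\subsection{Additional notation}

We drop the subscript $p$, take $p$ large, and write $N=N_{\rho_p}$ and $\tau=\tr(\Psi^2)$. Positive constants $c,C$ do not depend on $p$. Let $\sigma$ be the uniform probability measure on $\mathbb S$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\sigma)$. Let $\|g\|_*$ be the supremum norm of $g$ plus its Lipschitz constant. Let $\Pi$ be the projection onto the harmonics of degree two.

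Write $\angle(u,v)\in[0,\pi/2]$ for the angle between the lines spanned by $u$ and $v$. Put $\theta=\arccos\rho_p$ and $A(\theta)=a_n\int_0^\theta\sin^{d-2}x\,dx=P_0$. The cap average
\[
Kg(u)=P_0^{-1}\int_{\angle(u,v)<\theta}g(v)\,d\sigma(v)
\]
is a self-adjoint contraction of $L^2(\sigma)$ with $K1=1$. It commutes with rotations, so it does not increase $\|\cdot\|_*$. By the Funk--Hecke formula it multiplies harmonics of even degree $\ell$ by $\gamma_\ell/P_0$.

Let $\mathcal T$ be the space of traceless symmetric $d\times d$ matrices. For $M\in\mathcal T$ with $|M|\le1/2$, put $T_Mv=(I+M)^{-1}v/|(I+M)^{-1}v|$. For larger $M$ let $T_M$ be the identity. When $|M|,|M'|\le1/2$ we have $|T_Mv-T_{M'}v|\le C|M-M'|$, and the image of $\sigma$ under $T_M$ has density
\begin{equation}\label{eq:jac}
\omega_M(u)=\det(I+M)\,|(I+M)u|^{-d}=1-d\,u^\top Mu+O(|M|^2).
\end{equation}
Finally, define
\[
\hat M=\frac d{p-d}\Big(S-\frac pdI\Big),\qquad F(\theta,M)=\sum_{j<k}\mathbf 1\{\angle(U_j,T_MU_k)<\theta\}.
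\]
Note that $S-I=(p/d-1)(I+\hat M)$.

\subsection{Conditional independence and moment bounds}\label{sec:cond}

U-scores do not depend on the location, the column scales or the radial variable of a vector-elliptical matrix. We may therefore take $U_j=X_j/|X_j|$, where the $d\times p$ matrix $(X_1,\dots,X_p)$ has independent $N(0,\Psi)$ rows. Put $c_0=\lambda_0/2$ and $\Phi=\Psi-c_0I$, so that $\Psi/2\preceq\Phi\preceq\Psi$. Write
\[
X_j=Y_j+\sqrt{c_0}\,\xi_j ,
\]
where $Y$ has independent $N(0,\Phi)$ rows and the $\xi_j$ are independent standard Gaussian vectors, independent of $Y$. Multiply each $U_j$ by an independent random sign. This changes neither $S$ nor $|H_{jk}|$.

Given $Y$, the scores are independent. They have even, positive densities $f_j=1+g_j$ with respect to $\sigma$, where $g_j=\phi(Y_j)$ and
\[
1+\phi(y)(u)=C_{d,c_0}\int_0^\infty\big(e^{-|ru-y|^2/(2c_0)}+e^{-|ru+y|^2/(2c_0)}\big)r^{d-1}\,dr .
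\]
All derivatives of this function in $(y,u)$ grow at most polynomially in $y$. Thus $\phi$ is a smooth even map, with polynomially bounded derivatives, into a Sobolev Hilbert space whose norm dominates $\|\cdot\|_*$. Each $U_j$ is uniform, so $Eg_j=0$. For a set $\mathcal I$ of indices let $G_{\mathcal I}=\sum_{j\in\mathcal I}g_j$. We write $G$, $G_{<k}$ and $G_{>k}$ for the sums over all $j$, over $j<k$ and over $j>k$.

The next lemma allows other laws for $Y$, which we need for Theorem~\ref{thm:nec}.

\begin{lemma}\label{lem:mom}
Suppose that $Y$ has independent Gaussian rows with covariance matrices $\preceq\bar\Phi$, where $\bar\Phi_{jj}\le2$, and that $|EY_j|\le1$ for all $j$. Then, for every $\mathcal I$,
\[
\big(E\|G_{\mathcal I}-EG_{\mathcal I}\|_*^4\big)^{1/2}\le C\big(|\bar\Phi|^2+|\bar\Phi|\,|EY|^2\big).
\]
\end{lemma}

\begin{proof}
For a smooth Hilbert-valued function $V$ of a standard Gaussian vector, Pisier's inequality \cite{Pisier} gives $\|V-EV\|_{L^4}\le C\|\nabla V\|_{L^4}$, where $C$ is absolute and the gradient has its Hilbert--Schmidt norm. Applying it also to $\nabla V$ gives $\|V-EV\|_{L^4}\le C(|E\nabla V|+\|\nabla^2V\|_{L^4})$.

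Take $V=G_{\mathcal I}$. Its Hessian with respect to $Y$ is block diagonal. For a symmetric matrix $B$, the quantity $\tr(RBRB)$ is increasing in $R\succeq0$. The chain rule therefore yields
\[
|\nabla^2V|^2\le\sum_{j,k}\bar\Phi_{jk}^2\,|\nabla^2\phi(Y_j)|\,|\nabla^2\phi(Y_k)|,\qquad
|E\nabla V|^2\le|\bar\Phi|\sum_j|E\nabla\phi(Y_j)|^2 .
\]
The first sum has $L^2$ norm at most $C|\bar\Phi|^2$. In the second, $|E\nabla\phi(Y_j)|\le C|EY_j|$ because $\nabla\phi$ is odd.
\end{proof}

Let $\zeta=p^{-1/2}(S-E[S\mid Y])\in\mathcal T$. Then
\begin{equation}\label{eq:M}
\hat M=M(\zeta),\qquad M(z)=M_0+\frac{d\sqrt p}{p-d}\,z,\qquad M_0=\frac d{p-d}\int uu^\top G(u)\,d\sigma(u).
\end{equation}
The moments of $\zeta$ are bounded, since it is a normalized sum of bounded, conditionally independent, centered terms. With Lemma~\ref{lem:mom} this gives
\begin{equation}\label{eq:mom}
E\|f_j\|_*^4\le C,\qquad E\|G_{\mathcal I}\|_*^4\le C\tau^2,\qquad E|\hat M|^4\le C\delta^4 .
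\end{equation}

The last bound has the correct order. The function $x\mapsto xx^\top/|x|^2$ is even and has a nonzero Hermite component of degree two. Mehler's formula thus gives $E|S-ES|^2\ge c\sum_{j,k}\Psi_{jk}^2=c\tau$. By \eqref{eq:mom} and the Paley--Zygmund inequality, $P(|S-ES|\ge c\sqrt\tau)\ge c$. This proves the claim made after A2.

For deterministic $M$, the conditional mean of $F(\theta,M)$ is
\begin{equation}\label{eq:Lam}
\Lambda(M)=\eta+P_0\sum_k\int(KG_{<k})(T_Mv)\,f_k(v)\,d\sigma(v).
\end{equation}
Since $\int Kg_j\,d\sigma=0$, we have $\Lambda(0)-\eta=P_0\sum_{j<k}\langle Kg_j,g_k\rangle$. Hence, for $|M|,|M'|\le1/2$,
\begin{equation}\label{eq:Lambd}
\begin{aligned}
|\Lambda(0)-\eta|&\le P_0\Big(\|G\|^2+\sum_j\|g_j\|^2\Big),\\
|\Lambda(M)-\Lambda(M')|&\le CP_0\,|M-M'|\sum_k\|G_{<k}\|_* .
\end{aligned}
\end{equation}

\subsection{Independent scores}\label{sec:indep}

In this subsection the scores are independent, with deterministic even densities $f_j=1+g_j$. We keep the notation \eqref{eq:M} and \eqref{eq:Lam}, with ordinary expectations, and put $b_j=\sup f_j\ge1$. Let $L\ge2$ be fixed, and let $\delta$ be any sequence with $p^{-1/2}\le\delta\to0$. We assume that $\liminf\rho_p>0$ and that the array is \emph{$(L,\delta)$-regular}, meaning that
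\begin{itemize}
\item[(R1)] $\sum_jb_j^2\le Lp$;
\item[(R2)] $\|G\|_*^2+p^{-1}\sum_k(\|G_{<k}\|_*^2+\|G_{>k}\|_*^2)\le Lp^2\delta^2$;
\item[(R3)] at least $p/2$ indices are \emph{good}, that is, satisfy $1/L\le f_j\le L$.
\end{itemize}
Then $|M(z)|=O(\delta)$ for bounded $z$, and $E|\zeta|^2\le1$. We write $\zeta_{\mathcal I}$ for the part of the sum $\zeta$ with indices in $\mathcal I$.

We first show that leaving out the $j$th score amounts to a slight widening of the cap.

\begin{lemma}\label{lem:sand}
There are deterministic angles $\theta\le\theta_-\le\theta_+$ such that
\[
P\big(F(\theta_-,\hat M)\le N\le F(\theta_+,\hat M)\big)\to1,\qquad
A(\theta_\pm)-P_0=\frac{d(d-1)\gamma_2}p\,(1+o(1)).
\]
In particular, $A(\theta_+)-P_0=O(P_0/p)$.
\end{lemma}

\begin{proof}
Put $u=U_j$, $x=S_j^{-1}U_k$ and $y=(S-I)^{-1}U_k$, and let $x_\perp=(I-uu^\top)x$. From $(S-I)y=S_jx=(S-I)x+x_\perp$ we obtain
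\[
y=x+(S-I)^{-1}x_\perp=x+\frac d{p-d}\,x_\perp+O\big(|\hat M|\,|x_\perp|/p\big)
\]
when $|\hat M|\le1/2$. As $\hat M\to0$ in probability, there is a deterministic $e=o(1/p)$ such that, with probability tending to one, the error is at most $e|x_\perp|$ for all pairs. On this event either $x_\perp=0$ and $y=x$, or
\[
\frac{\cot\angle(u,x)-e}{p/(p-d)+e}\le\cot\angle(u,y)\le\frac{\cot\angle(u,x)+e}{p/(p-d)-e}.
\]
Now $|H_{jk}|>\rho_p$ means $\angle(u,x)<\theta$, and $y$ is parallel to $T_{\hat M}U_k$. So we may take $\cot\theta_\pm=(\cot\theta\mp e)/(p/(p-d)\pm e)$. Since $\cot\theta\ge c$, this gives $\tan\theta_\pm=(1+d/p+o(1/p))\tan\theta$. The derivative of $A(\theta)$ with respect to $\log\tan\theta$ is $a_n\cos\theta\sin^{d-1}\theta=(d-1)\gamma_2$, and $\gamma_2\le P_0$.
\end{proof}

The next lemma substitutes the random $\zeta$ for a deterministic $z$. It needs no continuity in $z$, so it applies to caps of any size. All functions in it may depend on $p$ and are jointly measurable.

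\begin{lemma}\label{lem:sub}
(a) Let $B$ contain at least $\epsilon p$ good indices, with $\epsilon>0$ fixed. Let $V(z)$ be a real function of $z\in\mathcal T$ and of the scores outside $B$. Let $\psi(z)$ be deterministic, with $|\psi|\le1$. If
\[
E\big[(e^{iV(z)}-\psi(z))\,e^{i\tr(a\zeta_{B^c})}\big]\to0\quad\text{for all fixed }z,a\in\mathcal T,
\]
then $E[e^{iV(\zeta)}-\psi(\zeta)]\to0$.

(b) Let $V(z)$ be a finite sum of terms, each depending on $z$ and at most two scores. Suppose that for each fixed $z$ the largest $L^1$ norm of a subsum is $o(v_p)$. Then $V(\zeta)=o_P(v_p)$. The same holds with $O$ in place of $o$.
\end{lemma}

\begin{proof}
(a) We use Prokhorov's theorem; see \cite[Section~2]{BC}. It states that normalized sums of i.i.d.\ centered square integrable vectors converge in total variation to a nondegenerate Gaussian law, provided some partial sum has an absolutely continuous component. This applies to $UU^\top-I/d\in\mathcal T$ with $U\sim\sigma$. Indeed, the matrices $uv^\top+vu^\top$ with $v\perp u$ span $\mathcal T$. So for some $m$ the map $(u_1,\dots,u_m)\mapsto\sum(u_iu_i^\top-I/d)$ from $\mathbb S^m$ to $\mathcal T$ is a submersion at some point.

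Generate each good score by tossing a coin with success probability $1/L$, drawing from $\sigma$ on success and from the residual density otherwise. With probability tending to one, $B$ has at least $\lfloor\epsilon p/(2L)\rfloor$ successes. Condition on the coins and apply Prokhorov's theorem to that many of them. It follows that the law of $\zeta_B$ is within $o(1)$, in total variation, of the convolution of a fixed nondegenerate Gaussian law with some probability measure. The density $w_p$ of this convolution has a Fourier transform dominated by a fixed integrable function. By independence,
\[
E[e^{iV(\zeta)}-\psi(\zeta)]=\int_{\mathcal T}E\big[(e^{iV(z)}-\psi(z))\,w_p(z-\zeta_{B^c})\big]\,dz+o(1).
\]
The integrand is uniformly bounded. It tends to zero for each $z$, by Fourier inversion and the hypothesis. The region $|z|>R$ contributes at most $2P(|\zeta|>R)+o(1)\le2R^{-2}+o(1)$. Let $p\to\infty$ and then $R\to\infty$.

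(b) Split the indices into three groups, each with at least $p/7$ good indices. Assign each term to a group that it does not involve. Apply (a), with $\psi=1$, to each of the three resulting subsums multiplied by $t/v_p$, for fixed real $t$. For the $O$ version, apply the $o$ version with $v_p$ multiplied by an arbitrary sequence tending to infinity.
\end{proof}

For fixed $z$ and $j<k$, put
\[
h_{jk}=\mathbf 1\{\angle(U_j,T_{M(z)}U_k)<\theta\},\qquad
\hat h_{jk}=h_{jk}-E[h_{jk}\mid U_j]-E[h_{jk}\mid U_k]+Eh_{jk}.
\]
The $\hat h_{jk}$ are orthogonal. Because $\omega_M$ is bounded,
\begin{equation}\label{eq:h}
E[h_{jk}\mid U_k]\le b_jP_0,\quad E[h_{jk}\mid U_j]\le Cb_kP_0,\quad E\hat h_{jk}^2\le Eh_{jk}\le C\min(b_j,b_k)P_0 .
\end{equation}
Let $D_{\mathcal I}(z)$ and $\Lambda_{\mathcal I}(z)$ be the sums of $\hat h_{jk}$ and of $Eh_{jk}$ over the pairs in $\mathcal I$. Let $D(z)$ be the sum of all the $\hat h_{jk}$.

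\begin{lemma}\label{lem:cf}
Suppose that $P_0\to0$. Fix $z,a\in\mathcal T$ and $t\in\mathbb R$, and put $s=t/\sqrt\eta$. Then, for any sequence of sets $\mathcal I$,
\[
E\,e^{isD_{\mathcal I}(z)+i\tr(a\zeta_{\mathcal I})}=\exp\{\Lambda_{\mathcal I}(z)(e^{is}-1-is)\}\;E\,e^{i\tr(a\zeta_{\mathcal I})}+o(1).
\]
\end{lemma}

\begin{proof}
All bounds below are uniform for bounded $t$. Fix a pair $j<k$ in $\mathcal I$. Write $h=h_{jk}$, $\hat h=\hat h_{jk}$ and $r=Cb_jb_kP_0$. By \eqref{eq:h}, $|\hat h-h|\le2r$, and the conditional mean of $|\hat h|$ given either score is at most $3r$. Also $|\hat h|\le2$. Decompose
\[
V:=sD_{\mathcal I}(z)+\tr(a\zeta_{\mathcal I})=V^\circ+R_j+R_k+s\hat h .
\]
Here $V^\circ$ collects the terms that involve neither $U_j$ nor $U_k$. The sum $R_j$ collects those that involve $U_j$ but not $U_k$, and $R_k$ is defined likewise. Orthogonality gives $ER_j^2\le C(p^{-1}+s^2pb_jP_0)\le Cb_j/p$, and similarly for $R_k$.

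Put $w(x)=x(e^{isx}-1)$. Since $\hat h$ has mean zero in each argument,
\begin{align*}
E[\hat he^{iV}]={}&E\big[e^{iV^\circ}\hat h\,(e^{iR_j}-1)(e^{iR_k}-1)\big]\\
&+E\big[e^{iV^\circ}w(\hat h)\,(e^{i(R_j+R_k)}-1)\big]+Ew(\hat h)\,Ee^{iV^\circ}.
\end{align*}
The first term is bounded by $E[|\hat h|(R_j^2+R_k^2)]\le3r(ER_j^2+ER_k^2)$. As $|w(\hat h)|\le2|s||\hat h|$, the second is bounded by $6|s|r(E|R_j|+E|R_k|)$. For the third we have $|Ew(\hat h)|\le6|s|r$ and $E|V-V^\circ|\le Cb_jb_kp^{-1/2}$. Moreover, $|w'(x)|\le2|s||x|$ and $w(h)=(e^{is}-1)h$, so $|Ew(\hat h)-(e^{is}-1)Eh|\le12|s|r^2$. Altogether,
\[
\big|E[\hat he^{iV}]-(e^{is}-1)\,Eh\;Ee^{iV}\big|\le Cb_j^2b_k^2P_0\big[p^{-1}+|s|(p^{-1/2}+P_0)\big].
\]
Multiply by $i/\sqrt\eta$ and sum over pairs, using (R1):
\[
\frac{\partial}{\partial t}Ee^{iV}=\frac{i\Lambda_{\mathcal I}(z)}{\sqrt\eta}(e^{is}-1)\,Ee^{iV}+O\big(\sqrt{P_0}+p^{-1/2}\big).
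\]
The coefficient is bounded, because $\Lambda_{\mathcal I}(z)=O(\eta)$. Integrating this linear equation from $t=0$ proves the lemma.
\end{proof}

Let $\Lambda_0=\Lambda(M_0)$. Let $\bar\Lambda_0$ be the same quantity for the reversed array, which is also regular. Define
\[
\psi_\eta(t)=\exp\{\eta(e^{it/\sqrt\eta}-1-it/\sqrt\eta)\},\qquad
\mathcal Q(g)=\langle Kg,g\rangle-\beta\,\frac{\gamma_2}{P_0}\,\|\Pi g\|^2 .
\]

\begin{proposition}\label{prop}
Let $W=D(\zeta)/\sqrt\eta$.
\begin{itemize}
\item[(a)] $\Lambda_0=\eta+O(\eta\delta^2)$, $W=O_P(1)$, and $N=\Lambda_0+\sqrt\eta\,W+O_P(\eta\delta/\sqrt p)$.
\item[(b)] If $P_0\to0$, then $Ee^{itW}-\psi_\eta(t)\to0$ for each $t$.
\item[(c)] $\Lambda_0+\bar\Lambda_0=2\eta+P_0\,[\mathcal Q(G)+O(p+p^2\delta^3)]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:Lambd}, (R1) and (R2), we have $\Lambda_0=\eta+O(\eta\delta^2)$ and $\Lambda(\hat M)=\Lambda_0+O_P(\eta\delta/\sqrt p)$. For $M=M(z)$, the Hoeffding decomposition reads
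\[
F(\theta,M)=\Lambda(M)+\sum_j[\chi_j(U_j)-E\chi_j(U_j)]+D(z),
\]
where
\[
\chi_j=P_0\,(KG_{<j})\circ T_M+P_0\,K\big\{\omega_M\cdot(G_{>j}\circ T_M^{-1})+(p-j)(\omega_M-1)\big\}.
\]
By \eqref{eq:jac}, $|\chi_j|\le CP_0(\|G_{<j}\|_*+\|G_{>j}\|_*+p|M|)$. For fixed $z$, every subsum of the middle term therefore has variance $O(P_0^2p^3\delta^2)=O(\eta^2\delta^2/p)$. Every subsum of $D(z)$ has variance $O(\eta)$. Finally, $F(\theta_+,M)-F(\theta,M)$ is a sum of nonnegative terms whose total mean is at most
\[
p\sum_jb_j\,(A(\theta_+)-P_0)=O(\eta/p)=O(\eta\delta/\sqrt p).
\]
Apply Lemma~\ref{lem:sub}(b) to these three sums, and then Lemma~\ref{lem:sand}.

(b) Fix $t$ and a small $\epsilon>0$. Let $B$ consist of $\lceil\epsilon p\rceil$ good indices, and put $\mathcal I=B^c$ and $s=t/\sqrt\eta$. Lemmas~\ref{lem:cf} and~\ref{lem:sub}(a) give
\[
Ee^{isD_{\mathcal I}(\zeta)}=E\exp\{\Lambda_{\mathcal I}(\zeta)(e^{is}-1-is)\}+o(1).
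\]
By \eqref{eq:h} and \eqref{eq:Lambd}, $|\Lambda_{\mathcal I}(z)-\eta|\le(C\epsilon+o(1))\eta$ uniformly for bounded $z$. The number $e^{is}-1-is$ has nonpositive real part and modulus at most $s^2/2$. Hence
\[
\limsup_p|Ee^{isD_{\mathcal I}(\zeta)}-\psi_\eta(t)|\le Ct^2\epsilon .
\]
So this difference tends to zero if $\epsilon=\epsilon_p\to0$ slowly enough. For such a sequence, the subsums of $D(z)-D_{\mathcal I}(z)$ have variance $O(\epsilon_p\eta)$, by \eqref{eq:h}. Lemma~\ref{lem:sub}(b) then gives $D(\zeta)-D_{\mathcal I}(\zeta)=o_P(\sqrt\eta)$.

(c) Add \eqref{eq:Lam} for the two orderings. The missing diagonal terms $j=k$ total $O(p)$, so
\begin{align*}
\frac{\Lambda_0+\bar\Lambda_0-2\eta}{P_0}&=\int(KG)(T_{M_0}v)\,(p+G(v))\,d\sigma(v)+O(p)\\
&=p\,\langle KG,\omega_{M_0}-1\rangle+\langle KG,G\rangle+O(p+p^2\delta^3).
\end{align*}
The kernel of $\Pi$ is
\begin{equation}\label{eq:add}
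m_2Q_2(u^\top v)=\tfrac12d(d+2)\,[(u^\top v)^2-1/d].
\end{equation}
By \eqref{eq:M}, it follows that $d\,u^\top M_0u=\beta\,\Pi G(u)/(p-d)$. Insert this in \eqref{eq:jac} and use $K\Pi=(\gamma_2/P_0)\Pi$.
\end{proof}

We now return to the model A1--A2. By \eqref{eq:mom} and Markov's inequality, the conditional densities are $(L,\delta_p)$-regular with a probability that tends to one as $L\to\infty$, uniformly in $p$. For (R3), note that $f_j$ is continuous and positive, and that its law depends on neither $j$ nor $p$. Proposition~\ref{prop} holds along every sequence of $(L,\delta_p)$-regular arrays, and hence uniformly over such arrays. It therefore holds under A1--A2 with the following changes. The quantities $\Lambda_0,\bar\Lambda_0$ are functions of $Y$, each $O$ becomes $O_P$, and (b) becomes
\begin{equation}\label{eq:condcf}
E[e^{itW}\mid Y]-\psi_\eta(t)\to0\quad\text{in probability.}
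\end{equation}

\subsection{Proof of Theorem~\ref{thm:suff}}

We begin with the mean, which needs only Appendix~\ref{sec:cond}. The matrix $S_{jk}=S_j-U_kU_k^\top$ is almost surely invertible. Put $T^{jk}v=S_{jk}^{-1}v/|S_{jk}^{-1}v|$. The Sherman--Morrison formula gives $H_{jk}=U_j^\top T^{jk}U_k$. Conditioning on $Y$ and the other $p-2$ scores, we obtain $EN=E\Lambda'$, where
\[
\Lambda'=\eta+P_0\sum_{j<k}\int(Kg_j)(T^{jk}v)\,f_k(v)\,d\sigma(v).
\]
On the event $|\hat M|\le1/2$ we have $|T^{jk}v-T_{\hat M}v|\le C/p$, because $S_{jk}-(S-I)$ is bounded and $S-I\succeq cpI$. On this event \eqref{eq:Lambd} gives
\[
|\Lambda'-\eta|\le CP_0\Big(\sum_j(\|g_j\|_*+\|g_j\|^2)+\|G\|^2+|\hat M|\sum_k\|G_{<k}\|_*\Big).
\]
By \eqref{eq:mom}, the right side has mean $O(P_0\tau)=O(\eta\delta^2)$. The complementary event has probability $O(\delta^4)$. We always have $|\Lambda'-\eta|\le pP_0\sum_j\|g_j\|_*$, and this bound has $L^2$ norm $O(\eta)$. By the Cauchy--Schwarz inequality, the complementary event also contributes $O(\eta\delta^2)$. No constant depends on $\rho_p$.

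Now assume A2 and \eqref{eq:crit}. Since $\delta^2\ge1/p$, we have $P_0\to0$ and $\eta\delta/\sqrt p\le\eta\delta^2=o(\sqrt\eta)$. Proposition~\ref{prop} shows that $(N-\eta)/\sqrt\eta=W+o_P(1)$, with characteristic function $\psi_\eta(t)+o(1)$. It suffices to consider subsequences along which $\eta$ converges in $[0,\infty]$. If the limit is zero, $N$ and $\mathrm{Po}(\eta)$ both vanish with probability tending to one. If it is finite and positive, these integer-valued variables have the same Poisson limit. If it is infinite, both are asymptotically standard normal after the same standardization, and their distribution functions converge uniformly. In each case $\mathcal D(N,\eta)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}

Sufficiency follows from Theorem~\ref{thm:suff}, applied to both orderings. For necessity we use two inequalities.

First, $1<\beta<2$ when $n\ge4$. Also $\gamma_2/P_0\ge c$, because by \eqref{eq:gamma2} this ratio is positive and continuous in $\rho$ and tends to one as $\rho\to1$. Thus $|\mathcal Q(g)|\le\|g\|^2$ for all $g$, while $\mathcal Q(y)\le-c\|y\|^2$ for harmonics $y$ of degree two. Consequently, for such $y$ and all $g$,
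\begin{equation}\label{eq:neg}
\mathcal Q(y+g)\le-c\|y\|^2+C\|g\|^2 .
\end{equation}
Second, for any event $\mathcal E$ the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:KL}
\tilde P(\mathcal E)\,\log(1/P(\mathcal E))\le \mathrm{KL}(\tilde P\,\|\,P)+\log2 .
\end{equation}

\begin{lemma}\label{lem:nondeg}
There is no subsequence along which $\mathcal Q(G)/\tau$ converges in probability to a constant.
\end{lemma}

\begin{proof}
Suppose that it converges to $c_*$. By \eqref{eq:KL}, it has the same limit under any laws $\tilde P$ for $Y$ with bounded divergence from $P$. We consider laws with independent rows, the first being $N(\mu,\Phi'+\Xi)$ and the others $N(0,\Phi')$. Here $0\preceq\Phi'\preceq\Phi$, $\Xi\succeq0$, and $\alpha_j:=\mu_j^2+\Xi_{jj}\le\epsilon\le c_0/2$. Put $\alpha=\sum_j\alpha_j$ and $s_j=c_0+\Phi'_{jj}\in[c_0,1]$.

Under $\tilde P$, the score $U_j$ is distributed as the direction of $\xi+\Theta e_1$. Here $\xi$ is standard Gaussian, and $\Theta$ is an independent $N(\mu_j/\sqrt{s_j},\Xi_{jj}/s_j)$ variable multiplied by a random sign. The density of $\xi+\Theta e_1$ relative to that of $\xi$ has the Hermite expansion $\sum_{l\ge0}E\Theta^{2l}\,\mathrm{He}_{2l}(x_1)/(2l)!$. Since $E\Theta^{2l}\le(2l-1)!!\,(\alpha_j/s_j)^l$, the terms with $l\ge2$ have total $L^2$ norm $O(\alpha_j^2)$. Taking the conditional expectation given the direction $u$ yields
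\[
\Big\|\tilde Eg_j-\frac{\alpha_j}{2s_j}(du_1^2-1)\Big\|\le C\alpha_j^2 .
\]
So $\tilde EG$ is within $C\epsilon\alpha$ of a harmonic of degree two whose norm is at least $c\alpha$. By Lemma~\ref{lem:mom}, with $\tilde P$-probability at least $1/2$,
\begin{equation}\label{eq:conc}
\|G-\tilde EG\|^2\le C\big(|\Phi'+\Xi|^2+|\Phi'+\Xi|\,\alpha\big).
\end{equation}
Fix $\epsilon$ small enough. Then \eqref{eq:neg} and \eqref{eq:conc} show that, whenever the divergence is bounded,
\begin{equation}\label{eq:cstar}
c_*\le\liminf_p\ \big(-c\,\alpha^2+C\,|\Phi'+\Xi|^2\big)/\tau ,
\end{equation}
with constants that do not depend on $\tilde P$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $\Phi$. Put $x_i=\lambda_i/\sqrt\tau$, so that $1/4\le\sum x_i^2\le1$ and $x_i\le i^{-1/2}$. Pass to a subsequence along which $\sum_{i>m}x_i^2\to r_m$ for every $m\ge0$. Let $r=\lim_mr_m$.

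Suppose that $r>0$. For fixed $m$ take
\[
\mu=0,\qquad\Phi'=\Phi,\qquad\Xi=\epsilon\sqrt m\sum_{i>m}x_i\lambda_iv_iv_i^\top\preceq\epsilon\Phi .
\]
The divergence is at most $\epsilon^2m/4$, and $\alpha^2/\tau\to\epsilon^2mr_m^2$. So \eqref{eq:cstar} gives $c_*\le-c\epsilon^2mr^2+4C$ for every $m$, which is impossible.

Suppose that $r=0$. Then $\bar x=\lim_px_1$ is positive, since otherwise $r_m=r_0\ge1/4$ for all $m$. Take $\Xi=0$, and obtain $\Phi'$ by dividing the first $m$ eigenvalues of $\Phi$ by $m$. Then $\limsup|\Phi'|^2/\tau\le m^{-2}+r_m$. Take either $\mu=0$ or $\mu=\sqrt{\epsilon\lambda_1}\,v_1$. In both cases $\mu_j^2\le\epsilon\Phi_{jj}\le\epsilon$, and the divergence is at most $dm\log m+\epsilon$. For the first choice $\tilde EG=0$, so \eqref{eq:conc} gives $|c_*|\le C(m^{-2}+r_m)$ for all $m$. Hence $c_*=0$. For the second choice, \eqref{eq:cstar} gives $c_*\le-c\epsilon^2\bar x^2+C(m^{-2}+r_m)$, which is negative for large $m$. This is again a contradiction.
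\end{proof}

Suppose now that both Poisson approximations hold, and that $\sqrt\eta\,\delta^2\ge c$ along a subsequence. By A2, $\eta\to\infty$. Proposition~\ref{prop}(a) gives $N/\eta\to1$ in probability. Hence $\nu/\eta\to1$, and $(N-\nu)/\sqrt\eta$ is asymptotically standard normal. The same holds for $\bar N$ and $\bar\nu$. After passing to a further subsequence, one of two cases occurs.

\emph{Case 1: $\tau/p\to\infty$.} Here $N=\Lambda_0+\sqrt\eta\,W+o_P(\eta\delta^2)$. We claim that $\Lambda_0-\nu=o_P(\eta\delta^2)$. Along subsequences where $\sqrt\eta\,\delta^2\to\infty$, this follows because $N-\nu$ and $\sqrt\eta\,W$ are $O_P(\sqrt\eta)$. Along subsequences where $\sqrt\eta\,\delta^2\asymp\sqrt{P_0}\,\tau/p$ is bounded, we have $P_0\to0$. Then \eqref{eq:condcf} gives
\[
e^{-t^2/2}+o(1)=Ee^{it(N-\nu)/\sqrt\eta}=e^{-t^2/2}\,Ee^{it(\Lambda_0-\nu)/\sqrt\eta}+o(1)
\]
for each $t$. So $\Lambda_0-\nu=o_P(\sqrt\eta)=o_P(\eta\delta^2)$, as claimed.

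Likewise $\bar\Lambda_0-\bar\nu=o_P(\eta\delta^2)$. We have $\eta\delta^2\asymp P_0\tau$ and $p+p^2\delta^3=o(\tau)$. Proposition~\ref{prop}(c) therefore shows that $\mathcal Q(G)/\tau$ is a deterministic sequence plus $o_P(1)$. That sequence is bounded, by \eqref{eq:mom}, and this contradicts Lemma~\ref{lem:nondeg}.

\emph{Case 2: $\tau=O(p)$.} Here $P_0\ge c$ and $N=\eta+O_P(p)$, so $\nu$ and $\bar\nu$ equal $\eta+O(p)$. We show that the lower tail of $N+\bar N$ is too heavy. Let $e_p\to0$ be a positive upper bound for the two distances $\mathcal D$. Choose $t=t_p\to\infty$ with $t^2=o(\log(1/e_p))$ and $t=o(\sqrt p)$. For a constant $c_1>0$ let
\[
\mathcal E=\{N+\bar N\le2\eta-c_1t^2p\}.
\]
The bound $P(\mathrm{Po}(\nu)\le\nu-x)\le e^{-x^2/(2\nu)}$ gives $P(\mathcal E)\le2e_p+2e^{-ct^4}$. This is $o(e^{-Ct^2})$ for every $C$.

Choose $L$ so that the conditional densities are $(L,\delta)$-regular with probability at least $1/2$, and consider any such array. Fix a harmonic $y$ of degree two with $\|y\|=1$, and add $tp^{-1/2}y$ to each good density. The new array is $(L',t\delta)$-regular for a constant $L'$, and $t\delta\to0$. Bounding each divergence by the chi-square divergence shows that the new product law has divergence at most $Lt^2$ from the old one. By \eqref{eq:neg}, the new sum $\tilde G$ satisfies $\mathcal Q(\tilde G)\le-ct^2p$. Under the new law, Proposition~\ref{prop}(a) and (c) give
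\[
N+\bar N-2\eta=P_0\mathcal Q(\tilde G)+O_P(tp+t^3\sqrt p)=P_0\mathcal Q(\tilde G)+o_P(t^2p).
\]
For small $c_1$, the new probability of $\mathcal E$ thus tends to one, uniformly over regular arrays. By \eqref{eq:KL}, $P(\mathcal E\mid Y)\ge e^{-Ct^2}$ on an event of probability at least $1/2$. This contradicts the upper bound on $P(\mathcal E)$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

The scores are now independent and uniform. Appendix~\ref{sec:indep} applies directly, with $f_j=1$, $M_0=0$ and $\delta=p^{-1/2}$. In what follows $\gamma_\ell$ is evaluated at the limit $\rho$. By Lemma~\ref{lem:sand}, $A(\theta_+)-A(\theta_-)=o(1/p)$. Lemma~\ref{lem:sub}(b) then gives $N=F(\theta_+,\hat M)+o_P(p)$.

For fixed $z$ and $M=M(z)=O(p^{-1/2})$, put
\[
v_{jk}=\mathbf 1\{\angle(U_j,T_MU_k)<\theta_+\}-\mathbf 1\{\angle(U_j,U_k)<\theta_+\}+d\gamma_2\,U_j^\top MU_j .
\]
Then $E[v_{jk}\mid U_k]=0$ and $Ev_{jk}^2\to0$. By \eqref{eq:jac} and the Funk--Hecke formula, $E[v_{jk}\mid U_j]=o(p^{-1/2})$ uniformly. By the Hoeffding decomposition, every subsum of $\sum_{j<k}v_{jk}$ has mean zero and variance $o(p^2)$. A second use of Lemma~\ref{lem:sub}(b) gives
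\begin{equation}\label{eq:fixed}
N=F(\theta_+,0)-d\gamma_2\sum_j(p-j)\,U_j^\top\hat MU_j+o_P(p).
\end{equation}

Let $\mathbf y_\ell$ be the vector formed by an orthonormal basis of the harmonics of degree $\ell$, so that $|\mathbf y_\ell|^2=m_\ell$. By the central limit theorem, jointly for finitely many $\ell$,
\[
Z_{\ell,p}=\frac1{\sqrt p}\sum_j\mathbf y_\ell(U_j)\Rightarrow Z_\ell,\qquad
Z'_{2,p}=\sqrt{\frac3p}\,\sum_j\Big(1-\frac{2j}p\Big)\mathbf y_2(U_j)\Rightarrow Z_2' .
\]
By \eqref{eq:add}, $d\,u^\top\hat Mu=\beta\sqrt p\;\mathbf y_2(u)^\top Z_{2,p}/(p-d)$. So the second term of \eqref{eq:fixed}, divided by $p$, equals
\[
-\tfrac12\beta\gamma_2\,\big(Z_{2,p}+Z'_{2,p}/\sqrt3\big)^\top Z_{2,p}+o_P(1).
\]
The kernel $\mathbf 1\{\angle(u,v)<\theta_+\}-A(\theta_+)$ has mean zero in each argument. It converges in $L^2(\sigma\otimes\sigma)$ to $\sum_{\ell=2,4,\dots}\gamma_\ell\,\mathbf y_\ell(u)^\top\mathbf y_\ell(v)$. By orthogonality over pairs,
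\[
\frac1p\Big[F(\theta_+,0)-\binom p2A(\theta_+)\Big]-\sum_{\ell=2,4,\dots,2m}\frac{\gamma_\ell}2(|Z_{\ell,p}|^2-m_\ell)
\]
tends to zero in $L^2$ as $p\to\infty$ and then $m\to\infty$. Finally, Lemma~\ref{lem:sand} gives
\[
\frac1p\Big[\binom p2A(\theta_+)-\eta\Big]\to\frac{d(d-1)\gamma_2}2=\frac{\beta m_2\gamma_2}2 .
\]
Adding the three contributions gives $(N-\eta)/p\Rightarrow\mathcal L_\rho$.

The first summand of $\mathcal L_\rho$ is a nonzero quadratic form in Gaussian variables, plus a constant. Its law is continuous. It is not normal, since its moment generating function is not finite everywhere. It is also independent of the remaining sum. Hence $\mathcal L_\rho$ has a continuous law, which is not normal by Cram\'er's decomposition theorem. If $\mathcal D(N,\nu)\to0$ along a subsequence, then $\nu/\eta\to1$ and $(N-\nu)/p$ has a normal limit. This would force $\mathcal L_\rho$ to be normal, a contradiction. \qed

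\end{document}
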